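# Designing Weak Informational Substitutes Is EXP-Complete for Independent Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Anunrojwong (2018) showed that a scoring rule making given signals weak informational substitutes can be sought by linear programming. For fixed alphabets, the program has polynomial size when the signals are i.i.d. and affect the outcome symmetrically. We show that this result cannot be extended to independent signals in general. Take $n$ independent fair bits and a binary outcome whose probability, given one designated bit, is an affine function of the others, with coefficients written in binary.

First, deciding whether some strictly proper scoring rule makes these bits substitutes is EXP-complete. Deterministic algorithms unconditionally need time $2^{\Omega(n)}$. With quadratic dependence and one additional five-valued signal, it is EXP-complete even to decide whether any non-affine expected score function works.

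Second, for some of these structures on fair bits a strictly proper rule works, but every rule that works and has rational payments needs exponentially many digits for a single payment.

Third, when an arbitrary dependence of the outcome on the bits is accessed through a posterior oracle, checking a given rule or deciding whether a strictly proper one exists takes $\Omega(2^n/n^{3/2})$ queries.

# Chapter 1. Introduction

A prediction market pays each trader for improving the current forecast. Whether a trader prefers to speak early depends on how the value of her information changes as others reveal theirs. Chen and Waggoner (2016) call signals *substitutes* when this marginal value can only fall, and they connect substitutability to fast information aggregation and to efficient information acquisition.

Substitutability depends on the scoring rule as well as on the signals, and the scoring rule is chosen by the market designer. Anunrojwong (2018) therefore asks how to find a rule under which given signals are substitutes. The required inequalities are linear in the values of the expected score function, so the task is a linear program. In general this program has exponential size. Theorem 4.2 of that thesis makes it polynomial for i.i.d. signals on which the outcome depends symmetrically, and for conditionally i.i.d. signals.

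There are reasons to hope for more. With a binary outcome, the unknown is one convex function of one variable. If the signals are conditionally independent, the logarithmic rule always works (Chen and Waggoner, 2016, Theorem 5.3.1). If they are independent and contribute additively to the probability of the outcome, a quartic polynomial always works (Proposition 2.4 below). Neither fact needs symmetry or a linear program. One might expect that a simple information structure either admits a simple rule or fails for a simple reason.

We show that this expectation fails as soon as one independent bit may switch between two additive models. Such a structure is described by $2n$ numbers, and each posterior takes $O(n)$ arithmetic operations to compute. Its design problem can nevertheless simulate any exponential-time computation.

## 1.1 Overview and Contribution

Throughout, the outcome is binary, the signals are independent, and "substitutes" means weak substitutes, as in Anunrojwong (2018). Chapter 2 gives the definitions. We call the structures just described *switched additive*.

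Chapter 3 develops the main tool. One signal moves the posterior so little that its marginal value measures the local curvature of the expected score function. The remaining signals determine where this measurement is taken. By making selected posteriors coincide, we turn diminishing marginal value into an exponentially large system of inequalities between curvatures, which encodes a two-player game.

Chapter 4 draws three conclusions.

- **Running time (Section 4.1).** For switched additive structures with coefficients in binary, deciding whether a strictly proper rule induces substitutes is EXP-complete. The linear program is optimal among deterministic algorithms up to the constant in the exponent. For a slightly larger class of structures, EXP-completeness also holds under the thesis's weaker requirement that the expected score function be non-affine.

- **Size of the rule (Section 4.2).** Some switched additive structures admit a strictly proper rule, but only a very complicated one. Any decision problem that induces substitutes and leaves every signal a positive marginal value needs $2^{\Omega(n)}$ actions, and its incentives span a doubly exponential range. This limits the interpretable designs proposed in Subsection 4.2.3 of the thesis.

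- **Queries (Section 4.3).** Subsection 5.1.1 of the thesis conjectures that polynomially many queries to the information structure suffice neither for design nor for checking a given rule. It also asks about a stronger oracle that conditions on any subset of signals. For checking, and for the design of strictly proper rules, we prove a randomized lower bound of $\Omega(2^n/n^{3/2})$ against the stronger oracle. Reading the whole structure takes $2^n$ queries.

## 1.2 Related Work

Our starting points are Anunrojwong (2018) and Chen and Waggoner (2016). The latter pose the design problem and show that it sometimes has no solution. They also prove exponential query lower bounds for a different task, selecting a valuable set of signals. We know of no earlier lower bound on the time or the number of queries needed to design for substitutes.

Other tasks involving the value of information are known to be hard. Krause and Guestrin (2009) treat signal selection in graphical models, Chen, Ruberry and Vaughan (2012) treat the choice of a smallest informative set of securities, and Liu (2026) treats optimal decisions when signals come from a sampling circuit. In our EXP-hard instances, inference is easy and the difficulty lies in choosing the rule. Li et al. (2022) optimize scoring rules in polynomial time when the posteriors are listed explicitly. Shah et al. (2026) study how substitution is tied to the kinks of the expected score function. We rely on the related standard fact that a signal is worthless where this function is affine.

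Succinctly described linear programs are a known source of EXP-completeness, notably in the zero-sum games of Feigenbaum, Koller and Shor (1995). There a circuit specifies the coefficients freely. Here the constraints are fixed by the definition of substitutes, and we control only the locations of the posteriors.

We borrow four techniques. These are alternation (Chandra, Kozen and Stockmeyer, 1981), packing equations into the digits of a number (Karp, 1972), expressing AND/OR conditions by inequalities with maxima or minima (see Möhring, Skutella and Stork, 2004), and deriving query bounds from communication bounds (see Blais, Brody and Matulef, 2012). The idea of hiding a local violation was suggested in the thesis, which credits Alex Wei and points to Hatfield, Immorlica and Kominers (2012).

# Chapter 2. Definitions and Background

This chapter fixes notation, records the upper bounds against which our results should be measured, and states the facts we use from complexity theory.

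## 2.1 Settings: Signals, Decision Problems, Value of Information

An information structure consists of independent finite-valued signals $A_1,\dots,A_n$ and an outcome $E\in\{0,1\}$, with
$$q(x)=\mathbb P(E=1\mid A=x).$$
A decision problem is summarized by its convex expected score function $G:[0,1]\to\mathbb R$. Strictly proper scoring rules correspond to strictly convex $G$ (Gneiting and Raftery, 2007). The value of a set of signals, and the marginal value of a signal, are
$$\mathcal V_G(S)=\mathbb E\,G\big(\mathbb E[q(A)\mid A_S]\big),\qquad 
\mathcal V_G(i\mid S)=\mathcal V_G(S\cup\{i\})-\mathcal V_G(S).$$
Marginal values are nonnegative by Jensen's inequality. We write $\mathcal V_G(i\mid\mathrm{rest})$ for the marginal value of $i$ given all other signals.

It is convenient to rescale probabilities. If $q=\alpha+\delta\xi$ with $\delta>0$, we work with $\xi$ and $\Gamma(\xi)=G(\alpha+\delta\xi)$, and write $\mathcal V_\Gamma$.

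A *fair bit* is uniform on $\{-1,1\}$. For fair bits, a *state* is a vector $y$ with entries in $\{-1,0,1\}$, where $0$ means unobserved. Identify $q$ with its multilinear extension. Then the posterior in state $y$ is $q(y)$, and observing $S$ produces a uniformly random state with support $S$.

## 2.2 Substitutes and the Design Problem

**Definition 2.1 (Substitutes).** The signals are *substitutes* under $G$ if every second difference
$$\mathcal V_G(i\mid S\cup\{j\})-\mathcal V_G(i\mid S),\qquad i\ne j,\quad i,j\notin S,$$
is at most zero. They are *strict substitutes* if every second difference is negative. For $\kappa\ge1$, they are *$\kappa$-substitutes* if $\mathcal V_G(i\mid S')\le\kappa\,\mathcal V_G(i\mid S)$ whenever $S\subseteq S'$ and $i\notin S'$.

The second difference is symmetric in $i$ and $j$. Substitutes are the same as $1$-substitutes.

An affine $G$ makes all signals substitutes by making them worthless, so the design problem needs a nontriviality condition. The thesis requires $G$ to be non-affine. A market designer usually requires it to be strictly convex, since a non-affine $G$ may still ignore some or all traders. We treat both versions.

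**Proposition 2.2 (after Anunrojwong, 2018).** *Suppose that the signals have bounded alphabets and rational probabilities, and that $q$ can be evaluated exactly in polynomial time. Both versions of the design problem can be solved in time $2^{O(n)}$ times a polynomial in the input length.*

*Proof.* Introduce a variable for the value of $G$ at each of the $2^{O(n)}$ posteriors and at $0,\frac12,1$. The substitutes inequalities are linear. For the non-affine version, require nondecreasing chord slopes between consecutive points, $G(0)=G(1)=0$, and $G(\frac12)\le-1$.

For the strictly convex version, require consecutive chord slopes to increase by at least $1$. Any strictly convex solution can be scaled to satisfy this. Conversely, such data remain convex after subtracting $p^2$, so they are interpolated by $p^2$ plus a convex piecewise linear function. Linear programs can be solved in time polynomial in their size. □

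## 2.3 Additive and Switched Additive Structures

**Definition 2.3.** A structure is *additive* if $q(A)=\mu+\sum_iY_i$, where $Y_i$ is a mean-zero function of $A_i$. A structure on fair bits is *switched additive* if, for one index $c$,
$$q(x)=q_0(x)+x_c\,q_1(x),$$
where $q_0$ and $q_1$ are affine functions of the other bits. As an input, it is given by its $2n$ rational coefficients in binary.

**Proposition 2.4.** *In an additive structure with no constant $Y_i$, the strictly convex function $G(p)=(p-\mu)^2-(p-\mu)^4/12$ makes the signals strict substitutes.*

*Proof.* We have $G''\ge1$ on $[0,1]$. With $v_i=\mathbb EY_i^2$, independence gives
$$\mathcal V_G(S)=\sum_{i\in S}\Big(v_i-\tfrac1{12}\mathbb EY_i^4\Big)-\tfrac12\sum_{\{i,j\}\subseteq S}v_iv_j .$$
The second difference in $i,j$ is $-v_iv_j/2<0$. □

## 2.4 Results from Complexity Theory

We use three classical results.

1. **Alternation.** Every language in $\mathrm{DTIME}(2^{O(N)})$ is accepted by an alternating Turing machine using space $O(N)$ (Chandra, Kozen and Stockmeyer, 1981). By padding, every language in EXP reduces to such a language in polynomial time.
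2. **Time hierarchy.** Some language in $\mathrm{DTIME}(2^{O(N)})$ is not in $\mathrm{DTIME}(2^N)$ (Hartmanis and Stearns, 1965).
3. **Disjointness.** Two parties holding subsets of an $N$-element set must exchange $\Omega(N)$ bits to decide whether the subsets are disjoint with error at most $1/3$, even with shared randomness (Kalyanasundaram and Schnitger, 1992; Razborov, 1992).

# Chapter 3. Encoding Games in Information Structures

Section 3.1 shows that, near an additive structure, we need only control the marginal value of one signal. Section 3.2 expresses exponential-time computations as systems of inequalities. Section 3.3 realizes those systems as design problems.

## 3.1 Isolating One Signal

Consider $n\ge2$ fair bits. One of them, $a$, is the *probe*, and $B$ is the set of the others. For a state $y$ of $B$, write $\Sigma y$ for the sum of its entries. Suppose that
$$\xi(a,y)=r(y)+a\,u(y),\qquad |r(y)-\Sigma y|+|u(y)|\le\frac1{32n^3}\quad\text{for all states }y, \tag{3.1}$$
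where $r$ and $u$ are multilinear. In particular $|\xi|<n$.

For a convex function $F$, put
$$J_F(\theta,h)=\frac{F(\theta+h)+F(\theta-h)}2-F(\theta)\ \ge0 .$$
The marginal value of the probe is
$$\mathcal V_F(a\mid S)=2^{-|S|}\sum_{\operatorname{supp}y=S}J_F\big(r(y),|u(y)|\big). \tag{3.2}$$
Since $J_F(\theta,\cdot)$ is convex and vanishes at zero,
$$J_F(\theta,\lambda h)\ge\lambda J_F(\theta,h)\qquad\text{for }\lambda\ge1. \tag{3.3}$$

**Lemma 3.1.** *There is a convex, piecewise linear, $2n$-Lipschitz function $H$, depending only on $n$ and with all kinks in $(-n,n)$, that has the following property. Suppose that (3.1) holds, that $F$ is convex, and that $\mathcal V_F(a\mid S)$ is strictly decreasing in $S\subseteq B$. If $\Lambda>16n^2\max_{[-n,n]}|F|$, then under $F+\Lambda H$:*

1. *the signals are strict substitutes;*
2. *the probe has the same marginal values as under $F$;*
3. *all marginal values of the other signals are positive.*

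*Moreover, $H$ is affine on $[k-\frac14,k+\frac14]$ for each integer $k$ with $|k|\le n-1$.*

*Proof.* Let $Q(\xi)=\xi^2-\xi^4/(12n^2)$. On $[-n,n]$ we have $1\le Q''\le2$ and $|Q'|\le2n$. Let $H$ be the maximum of the tangent lines to $Q$ at the integers in $[-n,n]$.

Suppose $|k|\le n-1$ and $|\xi-k|\le\frac14$. The tangent at $k$ is at least $Q(\xi)-\frac1{16}$ at $\xi$, while every other tangent is at most $Q(\xi)-\frac9{32}$. Thus $H$ equals the tangent at $k$ on this interval. By (3.1) and (3.2), the probe is always worthless under $H$. This proves part 2, and shows that every second difference involving $a$ is negative under $F+\Lambda H$.

For $S\subseteq B$ with $|S|=s$, the value $\mathcal V_H(S)=\mathcal V_H(S\cup\{a\})$ is within $2n/(32n^3)=1/(16n^2)$ of
$$\mathbb E\,Q\Big(\sum_{i\in S}A_i\Big)=s-\frac{3s^2-2s}{12n^2}.$$
This expression has first differences at least $\frac34$ and second differences $-1/(2n^2)$. Hence, under $H$, signals in $B$ have positive marginal values, and pairs in $B$ have second differences at most $-1/(4n^2)$. Under $F$, marginal values are nonnegative and second differences are at most $4\max_{[-n,n]}|F|$. Parts 1 and 3 follow. □

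## 3.2 Circuit Games

**Definition 3.2 (Circuit Game).** A *circuit game* has positions $t\in\{0,1\}^m$. A *move* is a triple $(t,i,j)$, where the first player chooses $i\in\{0,1\}$ and the second chooses $j\in\{0,1\}$. A Boolean circuit maps each move to a next position $t'$ and two flags, stating whether the move is *legal* and whether it is *marked*. The *size* of the game is $m$ plus the number of gates.

Let $R_0=\emptyset$. Let $R_{k+1}$ consist of the positions $t$ for which some $i$ makes every legal move $(t,i,j)$ lead into $R_k$. The *rank* of $t$ is the least $k$ with $t\in R_k$, if there is one. The sets $R_k$ increase, so ranks are at most $2^m$.

A *trap* is a set $Z$ of positions such that, for every $t\in Z$ and every $i$, some legal move $(t,i,j)$ leads into $Z$.

Unmarked moves are needed only for Theorem 4.2.

**Lemma 3.3.** *Fix a language in $\mathrm{DTIME}(2^{O(N)})$. From an input of length $N$, one can compute in polynomial time a circuit game of size $O(N)$, with $m\ge N$ and all moves marked, and a position $t_0$, such that:*

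1. *if the input is in the language, every position has a rank;*
2. *otherwise, $t_0$ lies in a trap.*

*Proof.* Take a one-tape alternating machine for the language that uses $O(N)$ cells. Normalize it so that every non-halting configuration has two successors and every computation halts within $2^{O(N)}$ steps.

A position consists of a control state, the tape, a one-hot encoding of the head location, and an $O(N)$-bit clock. The clock is long enough never to expire during a computation on the input. Let $t_0$ be the initial configuration with clock zero. Define moves by the first applicable rule:

- If the control state is accepting, no move is legal.
- If it is rejecting, or the clock is at its maximum, all moves are legal and lead to $t_0$.
- Otherwise all moves are legal and advance the clock. The next configuration is selected by $i$ in an existential state and by $j$ in a universal state.

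On malformed configurations, the last rule may produce any configuration string, but it still advances the clock. These rules need $O(N)$ gates.

Suppose the machine accepts. Backward induction on its computation shows that $t_0$ has a rank. Backward induction on the clock then shows that every position has a rank.

Suppose the machine rejects. Let $Z$ contain those positions in its computation whose configurations evaluate to rejection. Then $t_0\in Z$. At an existential position of $Z$ both successors lie in $Z$, and at a universal one at least one does. A halting position of $Z$ leads to $t_0$. So $Z$ is a trap. □

We now attach inequalities to a game. For $\sigma\in\{-1,1\}^m$, let $i(\sigma)=(1+\sigma_1)/2$. An *arc* is a triple $(\sigma,t,j)$ for which the move $(t,i(\sigma),j)$ is legal. We always denote its next position by $t'$. A *weighting* assigns a number $w(\sigma,t)\ge0$ to each pair $(\sigma,t)$, and we put
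$$W(t)=\max_\sigma w(\sigma,t).$$

**Lemma 3.4.** *Let $K\ge2$.*

1. *If every position has a rank, there is a weighting with values in $(0,1]$ such that $W(t)=K^{-\operatorname{rank}(t)}$ and $W(t')\ge Kw(\sigma,t)$ on every arc.*
2. *If $Z$ is a trap and a weighting satisfies $W(t')\ge2w(\sigma,t)$ on every arc with $t\in Z$, then $W=0$ on $Z$.*

*Proof.* For part 1, set $w(\sigma,t)=K^{-\operatorname{rank}(t)}$ if $i(\sigma)$ witnesses the rank of $t$, and $w(\sigma,t)=K^{-2^m-1}$ otherwise. The arc inequality follows from $\operatorname{rank}(t')\le\operatorname{rank}(t)-1$ in the first case, and from $\operatorname{rank}(t')\le2^m$ in the second.

For part 2, choose $(\sigma,t)$ with $t\in Z$ to maximize $w$. Some arc $(\sigma,t,j)$ has $t'\in Z$. Then $w(\sigma,t)\ge W(t')\ge2w(\sigma,t)$, so the maximum is zero. □

## 3.3 Simulating a Game by a Design Problem

The next theorem identifies the weights with curvatures of the expected score function.

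**Theorem 3.5.** *From a circuit game, one can compute in polynomial time a multilinear polynomial $\xi$ of degree two in $n$ fair bits, with $n$ linear in the size of the game, and numbers $\varepsilon>0$ and $L\ge1$ with the following properties.*

*The polynomial has the form (3.1), with $u$ nonzero at every state. The number $1/\varepsilon$ is an integer of $O(n)$ bits, and all coefficients of $\xi$ are integer multiples of $\varepsilon$. If all moves are marked, $\xi$ has switched additive form.*

*There are also sets $S_t\subseteq B$ of size $m$ and polynomial-time computable points $\theta(\sigma,t)$, pairwise more than $4\varepsilon$ apart. Each of $\theta(\sigma,t)$ and $\theta(\sigma,t)\pm\varepsilon$ is the value of $\xi$ at some state. Put $K=2\cdot4^n$, and give each arc the gain $\lambda=K$ if its move is marked and $\lambda=1$ otherwise.*

**(a)** *For convex $\Gamma$, define $w(\sigma,t)=J_\Gamma(\theta(\sigma,t),\varepsilon)$. Then*
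$$\mathcal V_\Gamma(a\mid S_t)=2^{-m}\sum_\sigma w(\sigma,t). \tag{3.4}$$
*If the signals are $2^n$-substitutes under $\Gamma$, then $W(t')\ge4^{-n}\lambda\,w(\sigma,t)$ on every arc.*

**(b)** *Suppose a weighting with values in $(0,1]$ satisfies $2W(t')\ge\lambda\,w(\sigma,t)$ on every arc. Then some convex piecewise linear $\Gamma$ makes the signals strict substitutes with all marginal values positive. It is $L$-Lipschitz, and its kinks lie in $(-n,n)$. Within distance $2\varepsilon$ of each $\theta(\sigma,t)$, it equals an affine function plus*
$$w(\sigma,t)\,|\xi-\theta(\sigma,t)|/\varepsilon .$$

*Proof sketch.* The complete argument is in Appendix A.1.

A position $t$ is represented by which signals have been observed: $S_t$ contains one signal from each of $m$ pairs. The observed values form $\sigma$, and the resulting rescaled posterior is $\theta(\sigma,t)$.

Further signals can spell out a certificate that $(\sigma,t,j)$ is an arc leading to $t'$. When $S_{t'}$, the switch and such a certificate are observed with the right values, the posterior is exactly $\theta(\sigma,t)$, and the probe moves it $\lambda$ times as far as usual. Diminishing marginal value compares this event with observing $S_{t'}$ alone, which gives (a).

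For (b), we arrange that every other subset of $B$ can produce a posterior shared by no other state. A kink there adjusts the probe's marginal value at that set alone. We use these kinks to make the marginal value strictly decreasing, and then apply Lemma 3.1. □

To obtain an information structure, put
$$q=\tfrac12+\frac{\xi}{4n}\in\big[\tfrac14,\tfrac34\big]. \tag{3.5}$$
Adding a sufficiently small positive multiple of $\xi^2$ to the function in (b) makes it strictly convex and preserves the finitely many strict inequalities.

# Chapter 4. Limits of Designing for Substitutability

We now consider three resources of the designer: computation time, the size of the rule, and access to the information structure.

## 4.1 Deciding Whether a Scoring Rule Exists

**Theorem 4.1.** *It is EXP-complete to decide whether a switched additive structure admits a strictly proper scoring rule under which the signals are substitutes. It is EXP-hard even to distinguish the following cases, for structures with $O(n)$-bit coefficients:*

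- *Yes: some strictly proper rule makes the signals strict substitutes.*
- *No: the signal $a$ always changes the posterior, but $\mathcal V_G(a\mid\mathrm{rest})=0$ in every decision problem under which the signals are $2^n$-substitutes.*

*Moreover, for some constant $\gamma>0$, no deterministic algorithm distinguishes these cases in time $O(2^{\gamma n})$.*

*Proof.* Membership in EXP is Proposition 2.2. For hardness, apply Theorem 3.5 to the game of Lemma 3.3 and use (3.5). All moves are marked, so the structure is switched additive.

If the input is in the language, Lemma 3.4(1) and Theorem 3.5(b) give the Yes case.

Otherwise, suppose that $\Gamma$ makes the signals $2^n$-substitutes. Theorem 3.5(a) gives $W(t')\ge2w(\sigma,t)$ on every arc, so $W(t_0)=0$ by Lemma 3.4(2). By (3.4),
$$\mathcal V_\Gamma(a\mid\mathrm{rest})\le2^n\,\mathcal V_\Gamma(a\mid S_{t_0})=0 .$$
Since $u$ never vanishes, this is the No case. In particular, (3.2) shows that $\Gamma$ is not strictly convex.

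Finally, choose the language outside $\mathrm{DTIME}(2^N)$. The reduction has $n\le CN$ for a constant $C$. An algorithm as in the statement, with $\gamma=1/(2C)$, would decide the language in time $O(2^{N/2})$, a contradiction. □

The No instances above may still admit rules that ignore the probe. The next theorem excludes every non-affine rule, and so applies to the exact formulation in Subsection 4.2.1 of the thesis.

**Theorem 4.2.** *Consider structures with independent signals, one five-valued with given rational probabilities and the rest fair bits. For each of the five values, $q$ is an explicitly given polynomial of degree at most two in the bits. It is EXP-hard to distinguish the following cases:*

- *Yes: some strictly proper rule makes the signals substitutes.*
- *No: every convex $G$ making the signals substitutes is affine on $[0,1]$.*

*Consequently, deciding whether a non-affine $G$ induces substitutes is EXP-complete for this class.*

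*Proof sketch.* The complete argument is in Appendix A.2.

A long chain of unmarked moves produces a point $\theta^*$ whose curvature can be large in the Yes case and must vanish in the No case. We add two bits $b,b'$. On one value of the five-valued signal, they perturb the posterior around $\theta^*$. On two very rare values, they determine the outcome through their XOR. If the curvature at $\theta^*$ vanishes, $b$ is worthless given the five-valued signal. Substitutability forces it to remain worthless given $b'$ as well, and the XOR then forces $G$ to be affine. □

## 4.2 The Size of a Scoring Rule

Even a designer with unlimited time may be unable to write down a usable rule.

**Theorem 4.3.** *For infinitely many $n$, there is a switched additive structure with $O(n)$-bit coefficients whose signals are strict substitutes under some strictly proper rule, and for which the following holds. Let $G$ come from any decision problem under which the signals are substitutes and $\mathcal V_G(a\mid\mathrm{rest})>0$. Then:*

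1. *$\mathcal V_G(a\mid\emptyset)\ge2^{2^{\Omega(n)}}\,\mathcal V_G(a\mid\mathrm{rest})$.*
2. *The decision problem has at least $2^{\Omega(n)}$ actions.*
3. *If its payments are rational, then at some posterior of the structure, a payment of an optimal action has $2^{\Omega(n)}$ bits.*
4. *If $G$ is a real linear combination of $k$ functions whose values at the posteriors are integers of at most $\ell$ bits, then $k+\ell\ge2^{\Omega(n)}$. In particular, a polynomial $G$ has degree $2^{\Omega(n)}$.*

The positivity assumption holds for every strictly proper rule.

*Proof.* Use the game with positions $0,\dots,2^m-1$ in which no move from $0$ is legal, and all moves from $t>0$ are legal and lead to $t-1$. Mark all moves. The game has size $O(m)$, so $n=\Theta(m)$. Every position has a rank, so the required strictly proper rule exists.

Now let $G$ be as stated. Theorem 3.5(a) gives $W(t-1)\ge2W(t)$, whence
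$$W(0)\ge2^{2^m-1}\,W(2^m-1). \tag{4.1}$$
By (3.4) and substitutability, every position satisfies
$$0<\mathcal V_G(a\mid\mathrm{rest})\le W(t)\le2^m\,\mathcal V_G(a\mid\emptyset).$$
Together these inequalities prove part 1.

Since every $W(t)$ is positive, $G$ is non-affine on $2^m$ disjoint intervals. A maximum of $k$ affine functions has at most $k-1$ kinks. This proves part 2.

For part 3, note that all posteriors are integer multiples of $\varepsilon/(4n)$, so they have $O(n)$ bits. Each of $W(0)$ and $W(2^m-1)$ is a combination of three values of $G$ at posteriors, with coefficients $\frac12,\frac12,-1$. Each such value is the expected payment of an optimal action. If those payments have at most $\ell$ bits, both numbers are positive rationals with $O(\ell+n)$ bits. Then (4.1) gives $\ell+n=\Omega(2^m)$.

For part 4, regard the $k$ coefficients as unknowns. Impose substitutability, convexity on consecutive posteriors, and $\mathcal V(a\mid\mathrm{rest})\ge1$. A multiple of $G$ satisfies this system. After clearing denominators, its coefficients are integers of $O(\ell+n)$ bits. By Cramer's rule, it has a rational solution of size $\operatorname{poly}(k,\ell,n)$, regardless of the number of inequalities.

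Interpolate the resulting values piecewise linearly. This gives a convex function to which part 1 applies, with $\mathcal V(a\mid\mathrm{rest})\ge1$ and $\mathcal V(a\mid\emptyset)\le2^{\operatorname{poly}(k,\ell,n)}$. Hence $k+\ell\ge2^{\Omega(n)}$. For a polynomial of degree $d$, use the functions $(4np/\varepsilon)^i$ with $0\le i\le d$, for which $\ell=O(dn)$. □

## 4.3 Oracle Access to the Information Structure

In this section, $q$ is an arbitrary function of $n$ fair bits. A *posterior query* specifies a set $S$ and a realization $x_S$, and returns $\mathbb P(E=1\mid A_S=x_S)$ exactly.

**Theorem 4.4.** *For every odd $n\ge3$, there is a strictly convex $G_n$ such that any randomized algorithm distinguishing the following cases with error at most $1/3$ makes $\Omega(2^n/n^{3/2})$ posterior queries:*

- *Yes: the signals are strict substitutes under $G_n$.*
- *No: the signals are not substitutes under any strictly proper rule.*

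*Proof.* Let $k=|B|=n-1$. Let $\mathcal U$ be the set of $x\in\{-1,1\}^k$ with $\Sigma x=0$ and $x_1=1$, so that $|\mathcal U|=\Theta(2^n/\sqrt n)$. For $P\subseteq\mathcal U$, let $h_P$ be the multilinear extension of the function equal to $1$ on $P$, to $-1$ on $-P$, and to $0$ elsewhere. Then $|h_P|\le1$ at every state, and $h_P(0)=0$.

Given $P,P'\subseteq\mathcal U$, define
$$f(y)=-8\sum_{i<j}y_iy_j+(2-4k)(-1)^{k/2}\prod_iy_i-h_P(y)-h_{P'}(y),$$
$$r(y)=\Sigma y+\delta f(y),\qquad u(y)=\varepsilon\Big(1+K\prod_iy_i\Big).$$
In this proof $\delta=1/(160n^5)$, $K=2^{k+1}+1$ and $\varepsilon=\delta/(2K+2)$. We have $|f|\le4n^2$ and $0<|u|\le\delta/2$, so (3.1) holds. Define $q$ by (3.5).

Write $g(y)=f(y)+4(\Sigma y)^2$. The identity $-2\sum_{i<j}y_iy_j=|\operatorname{supp}y|-(\Sigma y)^2$ gives three facts.

- If $|\operatorname{supp}y|=s<k$, then $|g(y)-4s|\le2$ and $u(y)=\varepsilon$. Also $r(0)=0$.
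- If $y$ has full support, then $g(y)\in[0,4]\cup[8k-4,8k]$.
- If $y$ has full support and $\Sigma y=0$, then $f(y)=2-h_P(y)-h_{P'}(y)$.

*Intersecting sets.* Suppose $x\in P\cap P'$. Then $r(x)=0$ and $|u(x)|\ge2^{k+1}\varepsilon$. By (3.2) and (3.3), every convex $\Gamma$ satisfies
$$\mathcal V_\Gamma(a\mid B)\ge2J_\Gamma(0,\varepsilon)=2\,\mathcal V_\Gamma(a\mid\emptyset).$$
If $\Gamma$ is strictly convex, the right side is positive and substitutability fails. This is the No case.

*Disjoint sets.* Suppose $P\cap P'=\emptyset$. Define intervals, independent of $P$ and $P'$, by
$$I_0=[-\delta/2,\delta/2],\qquad I_s=s+\delta(4s-4s^2)+[-3\delta,3\delta]\quad(1\le s<k).$$
Call $[r(y)-|u(y)|,\,r(y)+|u(y)|]$ the *window* of $y$. It can meet $I_s$ only if $\Sigma y=s$. If $|\operatorname{supp}y|=s$ as well, the first fact shows that the window lies inside $I_s$.

Every other state with $\Sigma y=s$ has support size at least $s+2$, and its window misses the interior of $I_s$. Indeed, if its support is not full, then $g(y)\ge4s+6$. If its support is full and $s=0$, then $f(y)\ge1$ by disjointness. If its support is full and $s>0$, then $s$ is even and $2\le s\le k-2$, so $|g(y)-4s|\ge4$.

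Let $F$ be continuously differentiable, with $F''=2/\varepsilon^2$ on the intervals $I_s$ and $F''=0$ elsewhere. For $S\ne B$, only the state equal to $1$ throughout $S$ contributes to (3.2). Therefore
$$\mathcal V_F(a\mid S)=2^{-|S|}\quad(S\ne B),\qquad\mathcal V_F(a\mid B)=0 .$$
Lemma 3.1 gives one function $F+\Lambda H$ that makes the signals strict substitutes for all disjoint pairs. There are finitely many pairs, so one small positive multiple of $\xi^2$ can be added for all of them. This defines $G_n$ and gives the Yes case.

*Counting queries.* Let two parties hold $P$ and $P'$. They can answer a posterior query by exchanging $h_P(y)$ and $h_{P'}(y)$. These are multiples of $2^{-k}$ in $[-1,1]$, so the exchange costs $O(n)$ bits. The disjointness bound now gives $\Omega(|\mathcal U|/n)$ queries. □

# Chapter 5. Discussion and Future Work

For independent signals, the design problem always has a solution when the structure is additive, and it is EXP-complete when one bit switches between two additive models. Thus compact descriptions and easy inference cannot replace the symmetry assumption in Theorem 4.2 of Anunrojwong (2018). Three restrictions of our results suggest further questions.

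## 5.1 Future Work: Low Precision

Our reduction uses $O(n)$-bit coefficients and exact coincidences between posteriors. It does not settle the problem for small integer weights. In that case there are only polynomially many posteriors, but still exponentially many constraints.

## 5.2 Future Work: Outcomes Determined by the Signals

Our outcomes remain random after all signals are known. We do not know whether EXP-completeness persists when the outcome is a Boolean function of independent bits.

## 5.3 Future Work: Strong Substitutes

The equilibrium theorem of Chen and Waggoner (2016) uses strong substitutes, which also constrain garblings of signals. Our No instances rule out that stronger property under strictly proper rules, but our Yes instances are only proved to be weak substitutes. The complexity of designing for strong substitutes is not resolved here.

# Appendix A. Full Proofs

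## A.1 Proof of Theorem 3.5

**Step 1: Equations describing arcs.** The set $B$ consists of the switch $c$ and further signals whose state we call $z$. Thus $y=(c,z)$. We construct affine equations in $z$ whose solutions with entries in $\{-1,0,1\}$ correspond bijectively to arcs.

Represent a Boolean variable $v$ by two signals $v^0,v^1$ and the equation
$$z_{v^0}+z_{v^1}=1.$$
Its solutions are $(1,0)$ and $(0,1)$. In other equations, $v$ stands for $z_{v^1}$.

Introduce Boolean variables $t'_1,\dots,t'_m$. Their $2m$ signals are the *position signals*, denoted $(i,0)$ and $(i,1)$. All other signals in $z$ are *auxiliary*. They are introduced as follows.

- Add Boolean variables $s_1,\dots,s_m$, $t_1,\dots,t_m$ and $j$.
- Take a NAND circuit that evaluates the move $(t,s_1,j)$ and computes all products $s_it_i$. For each gate with inputs $v_1,v_2$, add a Boolean output $v_3$, a Boolean slack $v_4$, and the equation $v_1+v_2+2v_3-v_4=2$. For given inputs this has exactly one Boolean solution, and in it $v_3=\mathrm{NAND}(v_1,v_2)$.
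- Equate each $t'_i$ to the corresponding output wire, and equate the legality wire to $1$.
- Add $m$ single signals $d_i$, with equations $z_{d_i}=2s_i-1$. We interpret $z_{d_i}$ as $\sigma_i$.
- If there are $p$ Boolean variables in total, add $p+1$ *ballast* signals $o$, with equations $1+z_o=0$.

Write each equation as $e(z)=0$, using $e(z)=1+z_o$ for ballast. There are at most $n$ equations, and $n$ is linear in the size of the game.

Each arc determines exactly one solution $z$, and every solution arises this way. Call $(1,z)$ the *jump state* of the arc. A jump state is determined by its support, because the support determines all Boolean variables. Its entries sum to
$$1+p+\sum_i\sigma_i-(p+1)=\sum_i\sigma_i. \tag{A.1}$$

Let $S_t=\{(i,t_i):1\le i\le m\}$, and call these the *base sets*. The *base state* $y(\sigma,t)$ has value $\sigma_i$ at $(i,t_i)$ and is zero elsewhere. The support of an arc's jump state has at least $m+3$ elements and contains exactly one base set, namely $S_{t'}$.

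**Step 2: The polynomial.** For each coordinate $v$ of $z$, define a linear form $T_v$ in the auxiliary coordinates. Put $T_v=0$ for auxiliary $v$, and
$$T_{(i,1)}=2[s_it_i]-t_i,\qquad T_{(i,0)}=z_{d_i}-T_{(i,1)},$$
where $[s_it_i]$ is the product wire. At the solution for an arc $(\sigma,t,j)$, these equal $\sigma_it_i$ and $\sigma_i(1-t_i)$. So $(0,T(z))=y(\sigma,t)$.

Define one *digit* for each coordinate $v$ and one for each equation $e$:
$$D_v(y)=(1-c)z_v+c\,T_v(z),\qquad D_e(y)=c\,e(z).$$
List them as $D_1,\dots,D_M$, where $M\le2n$. At every state, each digit is an integer of absolute value at most $7$. With $\rho=1/(32n^3)$, set
$$r(y)=\Sigma y+\rho\sum_{k=1}^M16^{-k}D_k(y),\qquad 
\varepsilon=\frac{\rho\,16^{-M}}{4K},\qquad 
u(y)=\varepsilon\big(1+(K-1)y_*\big).$$
Here $*$ is the switch if all moves are marked. Otherwise it is the signal $v^1$ of the wire carrying the mark.

At every state, $\varepsilon\le|u|\le K\varepsilon$. At base states $u=\varepsilon$, and at jump states $u=\lambda\varepsilon$. Also $|r-\Sigma y|\le7\rho/15$, so (3.1) holds. The polynomial $\xi=r+au$ is multilinear of degree two, with coefficients in $\varepsilon\mathbb Z$. If all moves are marked, every quadratic term contains $c$.

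Digits at two states differ by at most $14<16$. Hence two states have the same value of $r$ exactly when they have the same sum and the same digits. Distinct values of $r$ differ by at least $\rho16^{-M}=4K\varepsilon$. Put $\theta(\sigma,t)=r(y(\sigma,t))$.

**Step 3: Which posteriors coincide.** We claim:

1. The states with $r(y)=\theta(\sigma,t)$ are exactly $y(\sigma,t)$ and the jump states of arcs $(\sigma,t,j)$.
2. Every non-base set $S\subseteq B$ is the support of a state $y_S$ whose value of $r$ is taken by no other state.

Consider a state $(0,z^0)$. Its digits are $D_v=z^0_v$ and $D_e=0$. Suppose $(c,z)$ has the same digits. If $c=0$, then $z=z^0$. If $c\ne0$, then $z$ solves all the equations. The case $c=-1$ is impossible, since a ballast coordinate would give $D_o=-2$. If $c=1$, then $(c,z)$ is a jump state and $T(z)=z^0$, so $(0,z^0)$ is the base state $y(\sigma,t)$ of that arc.

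Conversely, the jump state of $(\sigma,t,j)$ has the same digits as $y(\sigma,t)$, and it has the same sum by (A.1). This proves claim 1, and it proves claim 2 for sets not containing the switch.

If $S$ contains the switch, let $y_S$ have $c=-1$ and value $1$ on the rest of $S$. For any ballast signal, the digit $c(1+z_o)$ is negative at $y_S$. Since $1+z_o\ge0$ at every state, any state with the same digits also has $c=-1$. The digits $D_v=2z_v$ then determine its auxiliary coordinates, and hence $T(z)$. The digits $D_v=2z_v-T_v(z)$ determine its position coordinates. So that state is $y_S$, which proves claim 2.

**Step 4: Proof of (a).** The states with support $S_t$ are exactly the $y(\sigma,t)$, so (3.4) follows from (3.2).

Let $S\supseteq S_{t'}$ be the support of the jump state of an arc $(\sigma,t,j)$. Keeping only this state's term in (3.2), and using (3.3), gives
$$2^{-n}\lambda\,w(\sigma,t)\le\mathcal V_\Gamma(a\mid S)\le2^n\,\mathcal V_\Gamma(a\mid S_{t'})\le2^nW(t').$$

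**Step 5: Proof of (b).** Put $\bar w(t)=2^{-m}\sum_\sigma w(\sigma,t)$, so that $2^{-m}W(t)\le\bar w(t)\le1$. We prescribe the probe's marginal value at $S\subseteq B$ to be
$$\varphi(S)=\Big(1+\frac{m-|S|}{2n}\Big)\cdot\min\big(\{1\}\cup\{\bar w(t):S_t\subseteq S\}\big).$$
The first factor is strictly decreasing and lies in $(\frac12,\frac32)$. The second is positive and nonincreasing. Thus $\varphi$ is positive and strictly decreasing, and $\varphi(S_t)=\bar w(t)$.

We look for a function
$$F(\xi)=\sum_\theta\nu(\theta)\frac{|\xi-\theta|}{\varepsilon},\qquad\nu\ge0,$$
where $\theta$ ranges over the values of $r$ at states. These values are at least $4K\varepsilon$ apart and $|u|\le K\varepsilon$, so (3.2) becomes
$$\mathcal V_F(a\mid S)=2^{-|S|}\sum_{\operatorname{supp}y=S}\nu(r(y))\frac{|u(y)|}{\varepsilon}. \tag{A.2}$$

Start with $\nu(\theta(\sigma,t))=w(\sigma,t)$ and $\nu=0$ elsewhere. Then (A.2) equals $\varphi$ at every base set. At any other set $S$, claim 1 shows that only a jump state can contribute, and at most one jump state has support $S$. If there is one, its contribution is
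$$2^{-|S|}\lambda\,w(\sigma,t)\le2^{-m-3}\cdot2W(t')\le\tfrac14\bar w(t')<\varphi(S).$$
So (A.2) is below $\varphi(S)$ at every non-base set. Choose $\nu(r(y_S))>0$ to make up the difference. By claim 2, this affects no other set. We obtain $\mathcal V_F(a\mid S)=\varphi(S)$ for all $S$.

Every $\nu(\theta)$ is at most $2^n$, and there are at most $3^n$ terms. Hence $F$ is $(6^n/\varepsilon)$-Lipschitz and $|F|\le2n6^n/\varepsilon$ on $[-n,n]$. Apply Lemma 3.1 with $\Lambda=33n^36^n/\varepsilon$ and put $\Gamma=F+\Lambda H$. The signals are strict substitutes with positive marginal values, and $\Gamma$ is $L$-Lipschitz for $L=67n^46^n/\varepsilon$. Its kinks lie in $(-n,n)$. Within distance $2\varepsilon$ of $\theta(\sigma,t)$, the function $H$ and all other terms of $F$ are affine. This gives the stated local form. □

## A.2 Proof of Theorem 4.2

Membership in EXP is Proposition 2.2. We prove hardness.

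**Step 1: Amplifying the curvature.** Start with the game of Lemma 3.3, with $m_0$-bit positions and all moves marked. Add positions $h_1,\dots,h_R$, where $R=4^{m_0}$. All moves from $h_k$ are legal and unmarked, and lead to $h_{k-1}$, where $h_0=t_0$.

Encode positions with $2m_0+1$ bits. One bit distinguishes old positions from new ones. Old positions carry $m_0$ padding bits, which the circuit ignores on input and sets to zero on output. The game still has size $O(m_0)$. Apply Theorem 3.5, and let $\theta^*=\theta(\sigma,h_R)$ for $\sigma=(1,\dots,1)$.

Suppose the input is not in the language, and $\Gamma$ makes the $n$ bits substitutes. As in Theorem 4.1, $W(t_0)=0$. Part (a) propagates this zero along the chain, so
$$J_\Gamma(\theta^*,\varepsilon)=0. \tag{A.3}$$

Suppose instead that the input is in the language. Weight the old positions as in Lemma 3.4(1), ignoring the padding, and put
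$$w(\sigma,h_k)=\min\{1,2^kW(t_0)\}.$$
This weighting satisfies the hypothesis of part (b). We have $W(t_0)\ge K^{-2^{m_0}}$ and $\log_2K=O(m_0)$, so $w(\sigma,h_R)=1$ for all sufficiently long inputs. The finitely many shorter inputs can be handled separately. Part (b) now gives a function $\Gamma$ with
$$\Gamma(\xi)=\text{affine}+|\xi-\theta^*|/\varepsilon\qquad\text{for }|\xi-\theta^*|\le2\varepsilon. \tag{A.4}$$
Subtract a constant so that $\Gamma(0)=0$.

**Step 2: The structure.** Add fair bits $b,b'$ and a five-valued signal $C$. Let $\delta=1/(100n)$ and $\pi=\varepsilon/(16n)$. The number $\eta\in(0,\frac1{100}]$ is fixed in Step 4.

| $C$ | Probability | $\mathbb P(E=1\mid\text{all signals})$ |
|---|---|---|
| 1 | $\pi$ | $\frac14+\delta\xi$ |
| 2 | $\frac14$ | $\frac14+\delta\big(\theta^*+\varepsilon(b+b')\big)$ |
| 3 | $\eta$ | $(1+bb')/2$ |
| 4 | $\eta$ | $(1-bb')/2$ |
| 5 | $\frac34-\pi-2\eta$ | $1$ |

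Averaging over $C$ gives the outcome probability
$$\mu+\frac{\delta\varepsilon}4\,\omega,\qquad\text{where }\ \omega=b+b'+\frac{\xi}{4n},$$
for a constant $\mu\in[0.79,0.82]$. Below, $S$ is a set of original bits and $U\subseteq\{b,b'\}$.

**Step 3: The No case.** Suppose $G$ makes all signals substitutes, and put $\Gamma(\xi)=G(\frac14+\delta\xi)$. Only the first row of the table depends on the original bits, so
$$\mathcal V_G(S\cup\{C\})=\pi\,\mathcal V_\Gamma(S)+\text{constant}.$$
Thus $\Gamma$ makes the original bits substitutes, and (A.3) holds. It follows that
$$2\eta\,J_G\big(\tfrac12,\tfrac12\big)\le\mathcal V_G(b\mid\{C,b'\})\le\mathcal V_G(b\mid\{C\})=\tfrac14J_\Gamma(\theta^*,\varepsilon)=0 .$$
So $G(\frac12)=\frac12(G(0)+G(1))$. A convex function with this property is affine on $[0,1]$.

**Step 4: The Yes case.** Take $\Gamma$ from (A.4), and define
$$\Phi_0(\omega)=4\Gamma(4n\omega)+3\Gamma\big(4n(\omega-1)\big)+3\Gamma\big(4n(\omega+1)\big),$$
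$$\Phi(\omega)=\Phi_0(\omega)+10^4nL\,\max\{|\omega|-\tfrac14,\,0\},$$
$$G(p)=\Gamma\Big(\frac{p-1/4}{\delta}\Big)+\Phi\Big(\frac{4(p-\mu)}{\delta\varepsilon}\Big).$$
The function $G$ is convex. Its first summand is affine on $[\frac12,1]$, and its second is affine on $[0,\frac12]$. It is $L'$-Lipschitz for $L'=10^5nL/(\delta\varepsilon)$. Fix $\eta=1/(8L')$. This number is computable in polynomial time without knowing $\Gamma$, and it ensures $2\eta J_G(\frac12,\frac12)\le\frac18$.

*Without $C$.* All posteriors lie in $[\frac12,1]$, so only $\Phi$ affects marginal values. Condition on the sum $d$ of the observed bits among $b,b'$. The copy of $\Gamma$ centered at $d$, if there is one, is evaluated at the conditional mean of $\xi$. Each other copy is evaluated on an interval where it is affine. The last term of $\Phi$ is also affine on $[d-\frac14,d+\frac14]$.

For $|U|=0,1,2$, the expected coefficient of the centered copy is $4,3,2$. Therefore, up to an additive constant,
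$$\mathcal V_G(S\cup U)=(4-|U|)\,\mathcal V_\Gamma(S)+c_{|U|}+10^4nL\,v_{|U|}, \tag{A.5}$$
where $(v_0,v_1,v_2)=(0,\frac34,\frac78)$ and the $c_{|U|}$ do not depend on $S$. The first two terms together equal $\mathcal V_{\Phi_0}(S\cup U)$. Since $|\omega|\le\frac94$, this has absolute value at most $130nL$.

By (A.5), second differences for two original bits are negative. For an original bit $i$ and one of $b,b'$, the second difference is $-\mathcal V_\Gamma(i\mid S)<0$. For $b,b'$, it is at most $(520-6250)nL<0$. Also, every marginal value of $b$ or $b'$ is at least $(1250-260)nL>1$.

*With $C$.* By (A.4) and $\mathbb E|b|=\mathbb E|b+b'|=1$, up to an additive constant,
$$\mathcal V_G(S\cup U\cup\{C\})=\pi\,\mathcal V_\Gamma(S)+\tfrac14\mathbf 1[U\ne\emptyset]+2\eta\,J_G\big(\tfrac12,\tfrac12\big)\,\mathbf 1[|U|=2].$$
Second differences for two original bits are negative, and those for $b,b'$ are at most $-\frac18$. Those for an original bit and one of $b,b'$ are zero. These last differences vanish for every expected score function, because no row of the table depends on both groups of bits.

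*Pairs involving $C$.* The marginal value of an original bit $i$ is at least $2\mathcal V_\Gamma(i\mid S)>0$ without $C$, and it equals $\pi\mathcal V_\Gamma(i\mid S)$ with $C$. The marginal value of $b$ or $b'$ exceeds $1$ without $C$, and it is at most $\frac14$ with $C$. So all these second differences are negative.

Every second difference is therefore either negative under $G$ or zero under every expected score function. Adding a sufficiently small positive multiple of $p^2$ gives a strictly convex function under which the signals are substitutes. □
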